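\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\low}{low}

\begin{document}

\title{Largest domains for anonymous, neutral and Maskin monotonic rules in large electorates:\\ three alternatives and many alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Condorcet rule is Maskin monotonic on the profiles that have a Condorcet winner. We ask on what fraction of all profiles of linear orders a single-valued social decision rule can be anonymous, neutral and Maskin monotonic, when the number of voters tends to infinity. With three alternatives the largest fraction is Guilbaud's number, about $0.912$, and up to a vanishing fraction of profiles only the Condorcet rule attains it. When the number of alternatives then tends to infinity as well, the largest fraction tends to $1/e$, and a restriction of the Borda rule attains this limit. The second result comes from a limit law: in this iterated limit, the number of winners of any anonymous, neutral and Maskin monotonic correspondence at a uniformly random profile is a mixed Poisson variable, possibly infinite.
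\end{abstract}

\noindent Maskin monotonicity - Nash implementation - Condorcet domain - Borda rule - Impartial culture

\section{Introduction}

A social decision rule (SDR) can be implemented in Nash equilibrium only if it is Maskin monotonic \citep{Maskin}. On the unrestricted domain with at least three alternatives, a single-valued and onto SDR with this property is dictatorial \citep{MS}. There are two classical ways around this result.

The first is to restrict the domain. \citet{Source} characterize the Condorcet-consistent SDRs on the profiles that admit a Condorcet winner. They combine Maskin monotonicity with axioms on top-shift profiles, in which two alternatives are moved to the top of every ranking. Their top-shift also shows that, for an odd number of voters with linear orders, the Condorcet rule has no monotonic extension to even one more profile. If $a$ were selected although $b$ beats it, then $a$ would remain selected once $a$ and $b$ are top-shifted, and there $b$ is the Condorcet winner. For related characterizations and maximality results, see \citet{CK}, \citet{DM}, \citet{HOS} and \citet{BLT}. Restrictions on individual preferences that restore Maskin monotonicity are studied by \citet{BS} and \citet{PT}.

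The second way is to accept ties. \citet{Sen} and \citet{ES} study the smallest monotonic extensions of given rules, and \citet{Amoros} determines the size of the majority that can be guaranteed to elect its favourite alone. The proportional veto core of \citet{Moulin} is Maskin monotonic, but in large random elections it keeps half of the alternatives on average \citep{IK}.

That the Condorcet rule cannot be extended does not mean that no other rule decides more elections. Our objective is to find how many elections can be decided. We count profiles of linear orders uniformly, as in the impartial culture model, and we let the number $n$ of voters tend to infinity. The only axioms are anonymity, neutrality and Maskin monotonicity.

With three alternatives, the largest fraction of profiles on which a single-valued SDR can satisfy these axioms converges to the number of \citet{Guilbaud},
\[
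\Gamma=\frac34+\frac{3}{2\pi}\arcsin\frac13\approx 0.912 ,
\]
which is the limiting frequency of Condorcet winners. Every sequence of SDRs that attains $\Gamma$ agrees with the Condorcet rule, in its domain and in its choices, outside a vanishing fraction of profiles (Theorem~\ref{th:three}). This is an asymptotic derivation of the Condorcet principle in which no axiom mentions pairs of alternatives and the domain is not given in advance.

The answer changes when the number $m$ of alternatives tends to infinity after $n$. The frequency of Condorcet winners tends to zero, but the largest fraction tends to $1/e$. This limit is attained by the Borda rule on the profiles where exactly one score reaches a suitable threshold (Theorem~\ref{th:e}). The reason is that the three axioms force the number of winners to be asymptotically mixed Poisson (Theorem~\ref{th:poisson}). This law also gives the exact limit when up to $k$ winners are allowed. On the unrestricted domain it implies, in the same iterated limit, that more than any fixed number of alternatives are selected at almost every profile.

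The closest results concern rules that compare each pair of alternatives independently of the others. Following \citet{Kalai}, \citet{MOO} for $m=3$ and \citet{IM} for every $m$ proved that majority asymptotically maximizes the probability that some alternative wins all its comparisons, among neutral rules of this kind in which each voter has small influence. This probability is $m^{-1+o(1)}$ \citep{Mossel}. Those results require neither anonymity nor monotonicity, but they do require independence of irrelevant alternatives, which we do not. \citet{FKKN} pass from general rules on three alternatives to independent ones, with a loss in the bounds that rules out sharp constants. We show that under our axioms majority remains optimal for three alternatives, while for many alternatives it is beaten by a factor $m^{1-o(1)}$.

Section~2 contains the definitions. Section~3 describes monotonic rules in large electorates. Sections~4 and~5 treat three and many alternatives respectively, and Section~6 shows that each axiom is needed.

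\section{Notations and definitions}

The voters form a set $N=\{1,\dots,n\}$ and the alternatives a set $A$ of size $m\ge3$. We write $L$ for the set of linear orders on $A$, and $\low(a,l)$ for the set of alternatives ranked below $a$ in $l\in L$. The set $L^N$ of profiles carries the uniform probability. The set $CW(R)$ contains the alternative that beats every other one by a strict majority at $R$, and is empty if there is none.

A \emph{domain} is a set $\mathcal D\subseteq L^N$ that is closed under permutations of the voters and of the alternatives. An SDR on $\mathcal D$ assigns a nonempty set $C(R)\subseteq A$ to each $R\in\mathcal D$. A \emph{correspondence} is a map $F:L^N\to 2^A$, where empty values are allowed.

\begin{definition}
An SDR or a correspondence $C$ is
\begin{enumerate}
\item \emph{anonymous} if permuting the voters does not change its value;
\item \emph{neutral} if relabeling the alternatives relabels its value in the same way;
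\item \emph{Maskin monotonic} (MM) if, for all profiles $R,Q$ at which it is defined, $a\in C(R)$ and $\low(a,R_i)\subseteq\low(a,Q_i)$ for all $i$ imply $a\in C(Q)$.
\end{enumerate}
It is \emph{admissible} if it has all three properties.
\end{definition}

\begin{definition}
For $k\ge1$, $\alpha_k(m,n)$ is the largest probability of a domain that carries an admissible SDR with at most $k$ winners at each profile.
\end{definition}

\begin{remark}\label{rem:ext}
Let $C$ be an admissible SDR on $\mathcal D$. As in \citet{Sen}, let $C^*(Q)$ consist of the alternatives $a$ for which some $R\in\mathcal D$ satisfies $a\in C(R)$ and $\low(a,R_i)\subseteq\low(a,Q_i)$ for all $i$. Then $C^*$ is an admissible correspondence, and it equals $C$ on $\mathcal D$ by MM. Conversely, an admissible correspondence $F$ restricts to an admissible SDR on $\{1\le|F|\le k\}$. Hence $\alpha_k(m,n)$ is the maximum of $\Pr(1\le |F|\le k)$ over admissible correspondences.
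\end{remark}

The words increasing and decreasing are used in the weak sense, $\sd$ is the standard deviation, and $\Phi$ is the standard normal distribution function. We use three known facts about a centered Gaussian vector $X$.
\begin{itemize}
\item[(G1)] If all covariances of $X$ are nonnegative, any two bounded increasing functions of $X$ have nonnegative covariance \citep{Pitt}.
\item[(G2)] Let $X$ be standard, and let $S$ be a Borel set of probability $\Phi(x)$. The $r$-neighbourhood of $S$ has probability at least $\Phi(x+r)$ \citep{Borell}. A translate of $S$ by a vector of length at most $r$ has probability at least $\Phi(x-r)$, by the Neyman--Pearson lemma.
\item[(G3)] Let $X'=\rho X+\sqrt{1-\rho^2}\,X''$, where $X''$ is an independent copy of $X$ and $0\le\rho\le1$. If $f$ and $g$ take values in $[0,1]$, then $\E f(X)g(X')\le(\E f(X)\,\E g(X'))^{1/(1+\rho)}$. This is a form of hypercontractivity \citep{Nelson}.
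\end{itemize}

\section{Highlights on monotonicity in large electorates}

\subsection{Limit rules}

Fix $m$. Let $V_a$ be the space of real vectors $w$ indexed by the subsets of $A\setminus\{a\}$ whose coordinates sum to zero. For a function $g$ of such subsets, put $w(g)=\sum_S w_S\,g(S)$. We write $w\succeq w'$ if $w(g)\ge w'(g)$ for every increasing $g$.

The \emph{view} of $a$ at the profile $R$ is the vector $w^n_a(R)\in V_a$ whose coordinate $S$ is the number of voters with $\low(a,R_i)=S$, minus its expectation, divided by $\sqrt n$. By the central limit theorem the views converge jointly in law to a centered Gaussian family $(w_a)_{a\in A}$ with
\begin{equation}\label{eq:cov}
\Var\sum_a w_a(g_a)=\Var\sum_a g_a(\low(a,l)),
\end{equation}
where $l$ is uniform in $L$. Each $w_a$ has a density on $V_a$.

\begin{definition}
A \emph{limit rule} is a family of closed sets $K_a\subseteq V_a$ that are increasing for $\succeq$, such that every relabeling $\sigma$ carries $K_a$ onto $K_{\sigma(a)}$. We put $I_a=\mathbf 1\{w_a\in K_a\}$ and call $M=\sum_aI_a$ its number of winners.
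\end{definition}

\begin{proposition}\label{pr:limit}
Let $F_n$ be admissible correspondences, given for infinitely many $n$. There is a limit rule such that, along a subsequence,
\[
\Pr\big(F_n(R)=\{a:w_a^n(R)\in K_a\}\big)\to1
\]
and $|F_n|$ converges in law to $M$.
\end{proposition}

\begin{proof}
Fix $a$. Let $\mathcal U$ range over the increasing families of subsets of $A\setminus\{a\}$, other than the empty family and the full one. Define
\[
\tau_n(w)=\min_{Q:\,a\in F_n(Q)}\ \max_{\mathcal U}\ (w^n_a(Q)-w)(\mathbf 1_{\mathcal U}),
\]
with $\min\emptyset=+\infty$. By Hall's marriage theorem, the maximum is nonpositive at $w=w_a^n(R)$ exactly when the voters of $Q$ can be permuted so that $\low(a,Q_i)\subseteq\low(a,R_i)$ for all $i$. By anonymity and MM, $a\in F_n(R)$ if and only if $\tau_n(w^n_a(R))\le0$.

When finite, the functions $\tau_n$ are decreasing and have a common Lipschitz constant. If $v\in V_a$ has coordinate $1$ at $A\setminus\{a\}$, $-1$ at $\emptyset$ and $0$ elsewhere, then $\tau_n(w+xv)=\tau_n(w)-x$. Along a subsequence, $\tau_n$ converges locally uniformly either to a function $\tau$ with the same properties, or to $\tau\equiv\pm\infty$. Put $K_a=\{\tau\le0\}$. By neutrality the same subsequence serves for every $a$, and $(K_a)$ is a limit rule.

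The set $\{\tau=0\}$ meets each line parallel to $v$ at most once, so $\Pr(\tau(w_a)=0)=0$. Both conclusions now follow from the convergence in law of the views.
\end{proof}

The rest of this section is used only in Section~5.

\subsection{A decomposition of the views}

Generate a uniform order by independent utilities $u_a$, uniform on $[0,1]$. Given $u_a=u$, the set $\low(a,l)$ contains each other alternative independently with probability $u$. Write $\E_u$ for the expectation over such a random set $S$, and $U$ for a uniform variable on $[0,1]$.

For $0\le k\le m-2$, let $\beta_k(u)=(m-1)\binom{m-2}{k}u^k(1-u)^{m-2-k}$. For $x\in\mathbb R^{m-1}$ put $\hat x=\sum_kx_k\beta_k$. Let $\gamma$ be the centered Gaussian law on $\mathbb R^{m-1}$ whose covariance matrix $\Omega$ is given by
\begin{equation}\label{eq:omega}
\langle x,\Omega x\rangle=\Var\int_0^U\hat x=\iint(\min(u,v)-uv)\,\hat x(u)\hat x(v)\,du\,dv .
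\end{equation}
The matrix $\Omega$ is invertible and has positive entries, so (G1) applies to $\gamma$. Put $\|z\|_\gamma^2=\langle z,\Omega^{-1}z\rangle$.

For a function $g$ of the subsets of $A\setminus\{a\}$ and for $b\ne a$, let $\nabla_bg\in\mathbb R^{m-1}$ be the vector with
\[
\widehat{\nabla_bg}(u)=\E_u\big[g(S\cup\{b\})-g(S\setminus\{b\})\big].
\]
Its coordinate $k$ is $1/(m-1)$ times the average of $g(S\cup\{b\})-g(S)$ over the subsets $S$ of $A\setminus\{a,b\}$ of size $k$. Define $J_{ab}:\mathbb R^{m-1}\to V_a$ by $(J_{ab}z)(g)=\langle z,\nabla_bg\rangle$, and let $J_a=\sum_{b\ne a}J_{ab}$. Then $z\ge0$ implies $J_{ab}z\succeq0$.

The next result gives each alternative a strength $B_a$. The view of $a$ contains the strength of each rival only through an added noise of the same size.

\begin{proposition}\label{pr:dec}
The limiting views can be realized as
\begin{equation}\label{eq:dec}
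w_a=\sum_{b\ne a}J_{ab}(B_a-B_b+W_{ab})+Y_a .
\end{equation}
Here $W_{ba}=-W_{ab}$, and the $B_a$ and the $W_{ab}$, one for each unordered pair, are independent with law $\gamma$. The family $Y=(Y_a)$ is centered Gaussian, independent of these vectors, and its law is invariant under relabeling.
\end{proposition}

\begin{proof}
Take functions $g_a$. Put $H=\sum_ag_a(\low(a,l))$ and $h_{ab}=\widehat{\nabla_bg_a}-\widehat{\nabla_ag_b}$. Evaluating the sums in (\ref{eq:dec}) on the $g_a$ and adding over $a$ gives a variable of variance
\begin{equation}\label{eq:part}
\sum_a\Var\int_0^U\sum_{b\ne a}h_{ab}+\sum_{\{a,b\}}\Var\int_0^Uh_{ab}.
\end{equation}
By (\ref{eq:cov}) it suffices to show that this is at most $\Var H$. The difference is then a nonnegative quadratic form, invariant under relabeling, and we take it as the covariance of $Y$.

Write $H-\E H=\sum_a H_a(u_a)+\sum_{\{a,b\}}H_{ab}(u_a,u_b)+\cdots$ for the orthogonal decomposition of \citet{Hoeffding}, in which each term has mean zero in each of its variables. Given $u_a=u$, the mean of $g_a$ has derivative $\sum_b\widehat{\nabla_bg_a}(u)$. For $b\ne a$, the mean of $g_b$ is a constant plus $\int_u^1\widehat{\nabla_ag_b}$. Thus $H_a'=\sum_bh_{ab}$, and the first sum in (\ref{eq:part}) equals $\sum_a\E H_a^2$.

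Now condition on $u_a=u$ and $u_b=v$. Up to functions of $u$ alone or $v$ alone, the mean of $g_a$ is $\mathbf 1\{v<u\}\widehat{\nabla_bg_a}(u)$, the mean of $g_b$ is $\mathbf 1\{u<v\}\widehat{\nabla_ag_b}(v)$, and the mean of any other $g_c$ is a function of $\max(u,v)$. Hence, for some function $\psi$,
\[
Z(u,v):=H_{ab}(u,v)-H_{ab}(v,u)=\psi(u)-\psi(v)+\operatorname{sgn}(u-v)\,h_{ab}(\max(u,v)).
\]
For independent uniform $u,v,z$, the sum $Z(u,v)+Z(v,z)+Z(z,u)$ is therefore, up to sign, the value of $h_{ab}$ at their median. The three terms are orthogonal, and the median has density $6u(1-u)$. So
\[
6\int u(1-u)h_{ab}^2=3\,\E Z^2\le12\,\E H_{ab}^2 .
\]
Using $2h(u)h(v)\le h(u)^2+h(v)^2$ in (\ref{eq:omega}), we get
\[
\Var\int_0^Uh_{ab}\le\frac12\int u(1-u)h_{ab}^2\le\E H_{ab}^2 .
\]
Thus (\ref{eq:part}) is at most $\Var H$.
\end{proof}

\subsection{The weight of an alternative's own strength}

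The strength $B_a$ carries a fixed share of the variance of every increasing linear statistic of the view of $a$, whatever $m$ is.

\begin{proposition}\label{pr:cone}
If $g$ is increasing, then $\sd w_a(g)\le5\,\sd\,(J_aB_a)(g)$.
\end{proposition}

\begin{proof}
Put $\bar g(u)=\E_ug$. Since $\bar g'=\sum_b\widehat{\nabla_bg}$, the claim says that $\sd g(\low(a,l))\le5\sd\bar g(U)$.

First let $h\ge0$ be increasing with $\Pr(h>0)\le1/2$. Put $\mu=\E h$, $x=\sd h$ and $\sigma=\sd\bar h(U)$. By the Cauchy--Schwarz inequality, $\mu^2\le\E h^2/2$, so $\mu\le x$. Since $h(S\cap S')^2\le h(S)h(S')$, we have $\E_{v^2}h^2\le\bar h(v)^2$. Therefore
\[
\mu^2+x^2\le\int_0^12v\,\bar h^2
=\mu^2+2\mu\int_0^1(2v-1)(\bar h-\mu)+\int_0^12v(\bar h-\mu)^2
\le\mu^2+2x\sigma+2\sigma^2 ,
\]
and $x\le3\sigma$. Taking complements of sets gives the same bound for decreasing $h$.

Subtract a median from $g$, and write $g=g_+-g_-$ with its positive and negative parts. Let $\sigma_\pm=\sd\overline{g_\pm}(U)$. The functions $\overline{g_+}$ and $-\overline{g_-}$ are both increasing, so $\Var\bar g(U)\ge\sigma_+^2+\sigma_-^2$. Hence $\sd g\le3(\sigma_++\sigma_-)\le3\sqrt2\,\sd\bar g(U)$.
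\end{proof}

\begin{proposition}\label{pr:zeta}
There is $\zeta\in\mathbb R^{m-1}$ with $\zeta_k\ge\sqrt{\Omega_{kk}}$ for all $k$ and $\|\zeta\|_\gamma^2=O(\log m)$.
\end{proposition}

\begin{proof}
Let $\psi(u)=\sqrt{4u(1-u)+m^{-2}}-1/m$ and $\zeta_k=\int\psi\beta_k$. As $\psi(0)=\psi(1)=0$, integration by parts and (\ref{eq:omega}) give $\langle\zeta,x\rangle^2\le\langle x,\Omega x\rangle\int\psi'^2$. So $\|\zeta\|_\gamma^2\le\int\psi'^2=O(\log m)$.

Put $s_k=\int\sqrt{u(1-u)}\,\beta_k$. The kernel in (\ref{eq:omega}) is at most $\sqrt{u(1-u)v(1-v)}$, so $\sqrt{\Omega_{kk}}\le s_k$. Moreover
\[
s_k\ge2\int u(1-u)\beta_k=\frac{2(k+1)(m-1-k)}{m(m+1)}\ge\frac1m .
\]
Hence $\zeta_k\ge2s_k-1/m\ge s_k$.
\end{proof}

\section{Three alternatives: a characterization}

Let $A=\{a,b,c\}$. Center the numbers of voters holding each of the six orders, and divide them by $\sqrt{n/3}$. Denote by $[abc]$ the resulting number for the order $abc$, and put
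\[
d_a=[cab]-[bac],\qquad d_b=[abc]-[cba],\qquad d_c=[bca]-[acb].
\]
On the same scale, let $t_x$ count the voters who rank $x$ second, and let $s_x$ count those who rank it first minus those who rank it last. Then
\[
s_a=d_b-d_c,\qquad s_b=d_c-d_a,\qquad s_c=d_a-d_b ,
\]
and the two majority margins of $x$ are $s_x\pm d_x$. In the limit, $t_x=\xi_x-(\xi_a+\xi_b+\xi_c)/3$, where the $d_x$ and the $\xi_x$ are six independent standard normal variables.

The triple $(s_x,d_x,t_x)$ is a system of coordinates for the view of $x$. On the four nontrivial increasing families, the view takes values proportional to $s_x\pm d_x$ and $s_x\pm t_x$. So $(s,d,t)\succeq0$ means $s\ge\max(|d|,|t|)$. Exchanging the other two alternatives changes only the sign of $d_x$. Consequently, a limit rule whose sets are neither empty nor the whole space has the form
\begin{equation}\label{eq:theta}
x\text{ wins}\iff s_x\ge\theta(t_x,|d_x|),
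\end{equation}
where $\theta$ is a real function with
\begin{equation}\label{eq:lip}
|\theta(t,D)-\theta(t',D')|\le\max(|t-t'|,|D-D'|).
\end{equation}
Up to majority ties, the Condorcet rule is the case $\theta(t,D)=D$.

Put $D_x=|d_x|$, and call $(t_x,D_x)_{x\in A}$ a \emph{point}. Given the point, the eight sign patterns of $(d_a,d_b,d_c)$ are equally likely. For $\{x,y,z\}=A$, write
\[
\theta_x=\theta(t_x,D_x),\quad P_x=D_y+D_z,\quad Q_x=|D_y-D_z|,\quad U_x=|t_y-t_z| .
\]
Let $\mathcal T$ be the set of points where $D_a,D_b,D_c$ satisfy the strict triangle inequalities. For any given $x$, this means $Q_x<D_x<P_x$. There is a majority cycle exactly when the point is in $\mathcal T$ and the three signs agree. Hence
\begin{equation}\label{eq:guilbaud}
\Gamma=\tfrac34+\tfrac14\Pr(\mathcal T^c).
\end{equation}

\begin{definition}
A point is of \emph{type I} if $\theta_x>P_x$ for the alternative with the largest $D_x$, and $|\theta_y|<Q_y$ for the other two. It is of \emph{type II} if $\theta_x<-P_x$ for one alternative, and $\theta_y>P_y$ for the other two. The set of points of either type is $\mathcal P$.
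\end{definition}

\begin{proposition}\label{pr:parity}
Every limit rule of the form (\ref{eq:theta}) satisfies $\Pr(M=1)\le\frac34+\frac14\Pr(\mathcal P)$.
\end{proposition}

\begin{proof}
Fix a point. Outside a null set, the $D_x$ are distinct and positive, and $|\theta_x|\notin\{P_x,Q_x\}$ for each $x$. Let $\sigma_x$ be the sign of $d_x$. Since $I_x$ does not depend on $\sigma_x$, the sum of $\sigma_a\sigma_b\sigma_c(M-1)$ over the eight patterns is zero. So $M=1$ holds either for at most six patterns or for all eight. It remains to show that in the second case the point is in $\mathcal P$.

Expand the identity $I_a+I_b+I_c=1$ in products of signs. Only $I_a$ can contribute to $\sigma_b\sigma_c$, so this coefficient of $I_a$ is zero. Hence $a$ wins for an even number of the four values $\pm P_a,\pm Q_a$ of $s_a$, and likewise for $b$ and $c$. Thus each $x$ wins always ($\theta_x<-P_x$), never ($\theta_x>P_x$), or half of the time ($|\theta_x|<Q_x$). In the last case $I_x$ is determined by the sign $\sigma_y$ of the rival with the larger $D_y$.

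The means of the $I_x$ add up to one. So either the point is of type II, or two alternatives win half of the time and the third never wins. In the latter case the two indicators are complementary, so they depend on the same sign. This must be the sign of the third alternative, which therefore has the largest $D_x$. The point is then of type I.
\end{proof}

\begin{proposition}\label{pr:inject}
We have $\Pr(\mathcal P)\le\Pr(\mathcal T^c)$, with equality only if $\theta(t,D)=D$ everywhere.
\end{proposition}

\begin{proof}
Let $\mathcal B=\mathcal T^c\setminus\mathcal P$. We must show that $\Pr(\mathcal P\cap\mathcal T)\le\Pr(\mathcal B)$. We map the points of $\mathcal P\cap\mathcal T$ into $\mathcal B$, and use primes for the quantities at the image.

\medskip
\noindent\textbf{Type I.} Take a point of type I in $\mathcal T$. Call $c$ the alternative with the largest $D_x$, and name the other two $a$ and $b$ in either order. Let $\eta=D_a+D_b-D_c$, so that $0<\eta<\min(D_a,D_b)$. By (\ref{eq:lip}), the functions $\varepsilon_x(D)=\theta(t_x,D)-D$ are decreasing and $2$-Lipschitz. The definition of type I gives
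\[
\varepsilon_c(D_c)>\eta,\qquad\varepsilon_a(D_a)<-\eta,\qquad\varepsilon_b(D_b)<-\eta .
\]
Keep the $t_x$, and set
\[
D_a'=D_c+\tfrac23\eta,\qquad D_b'=D_b-\tfrac23\eta,\qquad D_c'=D_a-\tfrac23\eta .
\]
This is the reflection in the plane $\eta=0$, followed by an exchange of two coordinates. The new coordinates are positive, so the map preserves probability.

Since $D_a'-P_a'=\eta>0$, the image is outside $\mathcal T$ and $D'_a$ is its largest coordinate. As $D_a'>D_a$, we have $\theta_a'<D_a'-\eta=P_a'$, so the image is not of type I. Also $|\theta_b'|<D_c-D_a+\frac23\eta<P_b'$, so it is not of type II. It therefore lies in $\mathcal B$.

The image determines the names. The alternative $a$ has the largest coordinate, and $b$ and $c$ are told apart by $\varepsilon_b(D_b')<\eta/3<\eta<\varepsilon_c(D_c')$. So the six maps, one for each naming, have disjoint images. Each point is used twice, whence
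\begin{equation}\label{eq:I}
2\Pr(\text{type I and }\mathcal T)\le\Pr(\mathcal B).
\end{equation}

\noindent\textbf{Type II.} At a point of type II with $\theta_c>0$, we have $|\theta_a-\theta_b|>P_a+P_b=P_c+2D_c$. Since $|D_a-D_b|\le P_c$, (\ref{eq:lip}) gives
\begin{equation}\label{eq:U}
U_c>P_c+2D_c .
\end{equation}
Consider now any point that satisfies
\begin{equation}\label{eq:bad}
D_c<Q_c<\theta_c,\qquad P_c>Q_c+2D_c,\qquad U_c<P_c .
\end{equation}
It is outside $\mathcal T$, and $D_c$ is its smallest coordinate, because $\min(D_a,D_b)=(P_c-Q_c)/2$. It is not of type I since $\theta_c>Q_c$, and it is not of type II by (\ref{eq:U}). So it lies in $\mathcal B$.

Take a point of type II in $\mathcal T$, and let $c$ be either alternative with $\theta_c>0$. A point is described by $(t_c,D_c)$, the signs of $t_a-t_b$ and $D_a-D_b$, and the triple $(P_c,Q_c,U_c)$. These data are independent. The triple has density proportional to $e^{-(P^2+Q^2+U^2)/4}$ on $\{P>Q>0,\ U>0\}$. Keep the other data and set
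\[
(P_c',Q_c',U_c')=(U_c,P_c,Q_c).
\]
By (\ref{eq:U}) this map is well defined, and it preserves probability. The image satisfies (\ref{eq:bad}) and $U_c'<D_c$. It determines $c$, as the alternative with the smallest coordinate. Let $\mathcal B'$ be the part of $\mathcal B$ where the alternative $x$ with the smallest coordinate has $U_x<D_x$. We obtain
\begin{equation}\label{eq:II}
2\Pr(\text{type II and }\mathcal T)\le\Pr(\mathcal B').
\end{equation}
Adding (\ref{eq:I}) and (\ref{eq:II}) proves the inequality.

\medskip
\noindent\textbf{Equality.} Equality requires $\Pr(\mathcal B\setminus\mathcal B')=0$. Suppose that $\theta(t,D)>D$ somewhere. By continuity, the points that satisfy (\ref{eq:bad}) and $U_c>D_c$ then have positive probability, and they lie in $\mathcal B\setminus\mathcal B'$. So $\theta(t,D)\le D$ everywhere.

It follows that no point of $\mathcal T$ is of type I. No point at all is of type II, as two alternatives cannot both have $D_x>P_x$. Equality then requires almost every point outside $\mathcal T$ to be of type I. Thus $\theta_c>P_c$ for almost every point with $P_c<D_c$. Letting $P_c$ approach $D_c$ and using continuity, we get $\theta(t,D)\ge D$ everywhere.
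\end{proof}

\begin{theorem}\label{th:three}
We have $\lim_{n\to\infty}\alpha_1(3,n)=\Gamma$. Moreover, let $C_n$ be single-valued admissible SDRs on domains $\mathcal D_n$, with three alternatives and $\Pr(\mathcal D_n)\to\Gamma$. Then the symmetric difference between $\mathcal D_n$ and $\{CW\neq\emptyset\}$ has probability tending to zero, and so does $\{R\in\mathcal D_n:C_n(R)\ne CW(R)\}$.
\end{theorem}

\begin{proof}
The correspondence $CW$ is admissible, so $\liminf\alpha_1(3,n)\ge\Gamma$. The two limit rules that are not of the form (\ref{eq:theta}) have $M=0$ and $M=3$. By (\ref{eq:guilbaud}) and Propositions~\ref{pr:parity} and~\ref{pr:inject}, every limit rule therefore has $\Pr(M=1)\le\Gamma$, with equality only for $\theta(t,D)=D$. Remark~\ref{rem:ext} and Proposition~\ref{pr:limit} give $\limsup\alpha_1(3,n)\le\Gamma$.

Apply Proposition~\ref{pr:limit} to any subsequence of $(C_n^*)$. The resulting limit rule has $\Pr(M=1)\ge\Gamma$, so it has $\theta(t,D)=D$. Majority ties have vanishing probability, hence $\Pr(C_n^*=CW)\to1$ along the whole sequence. So $C_n=CW$ on $\mathcal D_n$, and $\mathcal D_n\subseteq\{CW\ne\emptyset\}$, outside a set of vanishing probability. Both $\mathcal D_n$ and $\{CW\ne\emptyset\}$ have probability tending to $\Gamma$, which completes the proof.
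\end{proof}

\section{Many alternatives: a Poisson law}

In this section we consider a limit rule, with the views realized as in (\ref{eq:dec}). The symbols $o$ and $O$ refer to $m\to\infty$ and are uniform over limit rules. Put
\[
p_a=\E[I_a\mid B,Y],\qquad q_a=\E[I_a\mid B_{-a},Y],\qquad\Pi=\sum_ap_a,\qquad\Lambda=\sum_aq_a ,
\]
where $B_{-a}=(B_b)_{b\ne a}$. Let $\Pi_{-a}=\Pi-p_a$ and $\delta=m^{-1/800}$.

The function $p_a$ is increasing in $B_a$. For $b\ne a$, both $p_b$ and $q_b$ are decreasing in $B_a$. Averaging over $W$ makes all these functions smooth in $B$, with bounded derivatives.

We shall show that when winners are few, a winner owes its place to its own strength, and that redrawing this strength barely affects its rivals. Comparing a configuration with a redrawn one is the idea behind the Poisson approximation method of \citet{Chen}.

\subsection{No alternative is a favourite in advance}

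\begin{proposition}\label{pr:fav}
For every fixed $T\ge1$,
\begin{enumerate}
\item $\E[\Lambda\,\mathbf 1\{\Pi\le T\}]\le T+1$;
\item $\Pr(\max_aq_a>\delta,\ \Lambda\le T)=o(1)$;
\item $\Pr(\max_aq_a>\delta,\ \Pi\le T)=o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Both $p_a$ and $\mathbf 1\{\Pi_{-a}\le T\}$ are increasing in $B_a$. By (G1),
\[
\E[q_a\mathbf 1\{\Pi\le T\}]\le\E[q_a\mathbf 1\{\Pi_{-a}\le T\}]\le\E[p_a\mathbf 1\{\Pi_{-a}\le T\}]\le\E[p_a\mathbf 1\{\Pi\le T+1\}].
\]
Now sum over $a$.

2. Write $(B,Y)$ as a linear image of a standard Gaussian vector $X$. We claim that moving $X$ by a distance at most $r$ lowers $\Phi^{-1}(q_a)$ by at most $5r$. The move changes $Y_a-\sum_bJ_{ab}B_b$ by a vector $v$ with $|v(g)|\le r\sd w_a(g)$ for all $g$.

There is $z$ with $\|z\|_\gamma\le5r$ and $v+J_az\succeq0$. Otherwise we could separate the compact convex set of these vectors from the cone $\{w\succeq0\}$. This would give an increasing $g$ with $v(g)+5r\sd\,(J_aB_a)(g)<0$, contrary to Proposition~\ref{pr:cone}. So adding $v$ to the view of $a$ is at least as favourable to $a$ as replacing $B_a$ by $B_a-z$. The claim follows from the translation bound in (G2).

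Let $\ell=\sqrt{\log m}/100$ and $\mathcal E_a=\{q_a\ge\Phi(-5\ell),\ \Lambda\le T\}$. By the claim, two things hold within distance $\ell$ of $\mathcal E_a$. First, $q_a\ge\Phi(-10\ell)$. Second, at most $T/\Phi(-15\ell)$ alternatives $b$ have $q_b\ge\Phi(-10\ell)$. By symmetry among the alternatives, these two properties hold together with probability at most
\[
\frac{T}{m\,\Phi(-15\ell)}=m^{-0.98875+o(1)} .
\]
The neighbourhood bound in (G2) yields
\[
\Phi^{-1}(\Pr(\mathcal E_a))\le-\big(\sqrt{1.9775}+0.01+o(1)\big)\sqrt{\log m}.
\]
Since $\sqrt{1.9775}+0.01>1.416>\sqrt2$, we have $\Pr(\mathcal E_a)=o(1/m)$. As $\Phi(-5\ell)\le\delta$, a union bound concludes.

3. By parts 1 and 2, this probability is at most $(T+1)/T'+o(1)$ for every fixed $T'\ge1$.
\end{proof}

\subsection{The effect of a winner on its rivals}

Fix $a$, and condition on $(B_{-a},Y)$. For $b\ne a$, the view of $b$ involves $B_a$ and $W_{ba}$ only through $W_{ba}-B_a$. Replace this difference by a vector $z$. Let $f_{b,1}(z)$ be the resulting probability that $b$ wins, taken over the other $W_{bc}$. Let $f_{b,2}(z)$ be its average over $B_b$.

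This gives $2(m-1)$ increasing functions $f_j$ with values in $[0,1]$. With $Z$ an independent vector of law $\gamma$, put
\[
r_j(z)=\E_Zf_j(Z-z),\qquad r=\sum_jr_j .
\]
The numbers $r_j(B_a)$ are the $p_b$ and the $q_b$ for $b\ne a$. Let $B_a'$ be an independent copy of $B_a$, and write $r_j'=r_j(B_a')$ and $r'=r(B_a')$. The effect of $a$ on its rivals is measured by
\[
S_a=\sum_j\E_Z|f_j(Z-B_a)-r_j'|,\qquad X_a=\min(1,S_a),\qquad\Delta_a=\min\Big(1,\frac{S_a}{1+r'}\Big).
\]

\begin{proposition}\label{pr:inf}
We have $\E\Delta_a=O(m^{-1}\log^{3/2}m)$.
\end{proposition}

\begin{proof}
Take $\zeta$ from Proposition~\ref{pr:zeta}. Let $\dot r\ge0$ be the derivative of $r$ in the direction $-\zeta$. We first show that
\begin{equation}\label{eq:der}
\E\frac{\dot r(B_a)}{1+r(B_a)}=O\Big(\frac{\log m}{m}\Big).
\end{equation}
Let $\partial_b$ be the derivative with respect to $B_b$ in the direction $\zeta$. Since $p_b$ depends only on differences of strengths, $-\sum_{a\ne b}\partial_ap_b=\partial_bp_b$. Averaging over $B_b$ gives $-\sum_{a\ne b}\partial_aq_b=\E[\partial_bp_b\mid B_{-b},Y]$. Also $1+\Pi+\Lambda\le3(1+r(B_a))$. By symmetry, $m$ times the left side of (\ref{eq:der}) is therefore at most
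\begin{equation}\label{eq:two}
3\sum_b\E\frac{\partial_bp_b}{1+\Pi_{-b}}+3\sum_b\E\frac{\E[\partial_bp_b\mid B_{-b},Y]}{1+\Lambda}.
\end{equation}
The variable $\xi_b=\langle\zeta,\Omega^{-1}B_b\rangle$ is normal with standard deviation $\|\zeta\|_\gamma$. For $\lambda=\|\zeta\|_\gamma\sqrt{2\log m}$ we have $\E(\xi_b-\lambda)_+\le\lambda/m$. So Gaussian integration by parts gives, for a smooth function $h$ of $B_b$ with values in $[0,1]$ and bounded derivatives,
\[
\E\,\partial_bh=\E\,\xi_bh\le\lambda(\E h+1/m).
\]
Taking $h=p_b$ bounds the second sum in (\ref{eq:two}) by $2\lambda$. For the first sum take $h=h_b=p_b/(1+\Pi_{-b})$. Since $\Pi_{-b}$ is decreasing in $B_b$, we have $\partial_bp_b/(1+\Pi_{-b})\le\partial_bh_b$. Since $\sum_bh_b\le1$, this sum is also at most $2\lambda$. As $\lambda=O(\log m)$, (\ref{eq:der}) follows.

We now use the rotation argument of Maurey and Pisier \citep{Pisier}. If $Z$ and $Z'$ are independent with law $\gamma$, the path $Z_\omega=Z'\cos\omega+Z\sin\omega$, $0\le\omega\le\pi/2$, joins them. At each $\omega$, its position and its velocity are independent with law $\gamma$. Put $|z|_\zeta=\max_k|z_k|/\zeta_k$ and $c_m=\frac\pi2\E|Z|_\zeta$. By Proposition~\ref{pr:zeta}, $c_m=O(\sqrt{\log m})$.

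For a smooth monotone function, the absolute derivative in a direction $z$ is at most $|z|_\zeta$ times the absolute derivative in the direction $\zeta$. Integrating along the path gives
\begin{equation}\label{eq:rot}
\sum_j\E_Z|f_j(Z-B_a)-r_j(B_a)|\le c_m\,\dot r(B_a).
\end{equation}
If $f_j$ is not smooth, apply the argument to its convolution with a narrow Gaussian density and pass to the limit.

Next take the path $Z_\omega$ from $B_a'$ to $B_a$, and let
\[
V=\int_0^{\pi/2}\frac{\sum_j|\frac{d}{d\omega}r_j(Z_\omega)|}{1+r(Z_\omega)}\,d\omega .
\]
In the same way, $\E V\le c_m\E[\dot r(B_a)/(1+r(B_a))]$. If $V\le1$, then $\log(1+r)$ varies by at most one along the path. In that case $1+r(Z_\omega)\le3(1+r')$ throughout, and $\sum_j|r_j(B_a)-r_j'|\le3V(1+r')$. With (\ref{eq:rot}), this gives
\[
\Delta_a\le3V+3c_m\frac{\dot r(B_a)}{1+r(B_a)} .
\]
The inequality is trivial when $V>1$. Take expectations and use (\ref{eq:der}).
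\end{proof}

Proposition~\ref{pr:inf} still allows a few alternatives to have a large effect. The next result shows that they are not the winners. This is where the size of the noise $W$ matters.

\begin{proposition}\label{pr:key}
For every fixed $T\ge1$, $\sum_a\E[p_a\mathbf 1\{\Pi\le T\}X_a]=o(1)$.
\end{proposition}

\begin{proof}
Let $\phi=p_a\mathbf 1\{\Pi\le T,\ q_a\le\delta\}$. By symmetry, $\E\phi\le T/m$. Condition on $(B_{-a},Y,B_a')$, and let a bar denote the average over $B_a$. Then $\bar\phi\le\delta$. Define
\[
\chi=\min\Big(1,\frac{\sum_j(r_j(B_a)-r_j')_+}{1+r'}\Big),\qquad
\kappa(z)=\frac{\sum_j(r_j'-f_j(z))_+}{1+r'} .
\]
Both take values in $[0,1]$. Each of $\chi$ and $\E_Z\kappa(Z-B_a)$ is at most $\Delta_a$. The identity $|x|=x+2(-x)_+$ gives
\[
\Delta_a\le\chi+2\,\E_Z\kappa(Z-B_a).
\]

The function $\chi$ is decreasing in $B_a$ and $p_a$ is increasing. So (G1) gives $\overline{\phi\chi}\le\delta\bar\Delta_a$. For the other term, apply (G3) to $B_a$ and $(B_a-Z)/\sqrt2$. Here $\rho=1/\sqrt2$, and $1/(1+\rho)=2-\sqrt2>\frac12+\frac1{12}$. Thus
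\[
\overline{\phi\,\E_Z\kappa(Z-B_a)}\le(\bar\phi\,\bar\Delta_a)^{2-\sqrt2}\le\delta^{1/12}(\bar\phi\,\bar\Delta_a)^{1/2}.
\]
By the Cauchy--Schwarz inequality and Proposition~\ref{pr:inf},
\[
m\,\E[\phi\Delta_a]\le\delta m\,\E\Delta_a+2\delta^{1/12}(Tm\,\E\Delta_a)^{1/2}=o(1).
\]
Part 3 of Proposition~\ref{pr:fav} lets us remove the condition $q_a\le\delta$. Hence $\sum_a\E[p_a\mathbf 1\{\Pi\le T\}\Delta_a]=o(1)$.

It remains to pass from $\Delta_a$ to $X_a$. Fix $T'$, and suppose that $\Pi\le T$ and $\Lambda\le T'$. If $\Delta_a\le1/2$, then $r'\le r(B_a)+S_a\le T+T'+(1+r')/2$, so $1+r'\le2(1+T+T')$. Therefore $X_a\le2(1+T+T')\Delta_a$, and this is also true if $\Delta_a>1/2$. By part 1 of Proposition~\ref{pr:fav}, the event $\Lambda>T'$ contributes at most $T(T+1)/T'$ to the sum. Let $T'\to\infty$.
\end{proof}

\subsection{The number of winners and the largest domains}

\begin{proposition}\label{pr:gen}
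For fixed $y\in(0,1]$ and $t\in(0,1/2]$,
\[
\big|\E(1-y)^M-\E e^{-y(t\Pi+(1-t)\Lambda)}\big|\le t+o(1).
\]
\end{proposition}

\begin{proof}
For $s\in[0,1]$, put $x_a(s)=sp_a+(1-s)q_a$ and $G(s)=\E\prod_a(1-yx_a(s))$. In each step below, $T\ge1$ is fixed first and tends to infinity after $m$.

\medskip
\noindent\textbf{Step 1: $\E(1-y)^M=G(1)+o(1)$.} We bound the difference by covariances, in the manner of \citet{Newman}. Condition on $(B,Y)$. For one pair $\{a,b\}$ at a time, replace $W_{ba}$ in the view of $b$ by an independent copy. At the end the $I_a$ are independent, and the mean of $\prod_a(1-yI_a)$ has become $\prod_a(1-yp_a)$.

Consider one replacement. The indicator $I_a$ is increasing in $W_{ab}$, $I_b$ is decreasing in it, and no other indicator involves it. Apart from $W_{ab}$, these two indicators depend on disjoint sets of independent variables. Apply (G1) given all the other variables, and then average. The replacement raises the mean by an amount between $0$ and $p_ap_b-\E[i_ai_b]$, where $i_a$ and $i_b$ are the means of $I_a$ and $I_b$ given $W_{ab}$. Now
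\[
i_ai_b\ge\min(i_a,p_a)\min(i_b,p_b)\ge p_ap_b-p_a(p_b-i_b)_+-p_b(p_a-i_a)_+ .
\]
With $j=(b,1)$ we have $i_b=f_j(W_{ba}-B_a)$, and
\[
\E(p_b-i_b)_+=\tfrac12\E|i_b-p_b|\le\E_Z|f_j(Z-B_a)-r_j'| .
\]
The left side is also at most $p_b$. So the total increase is at most $\sum_ap_a\min(\Pi,S_a)$. When $\Pi\le T$, this is at most $T\sum_ap_aX_a$, and Proposition~\ref{pr:key} applies. When $\Pi>T$, the increase is at most $\prod_a(1-yp_a)\le e^{-yT}$.

\medskip
\noindent\textbf{Step 2: $G(1)=G(t)+o(1)$.} Let $h_a=\prod_{b\ne a}(1-yx_b(s))$, and let $h_a'$ be its value when $B_a$ is replaced by $B_a'$. Then
\[
-G'(s)=y\sum_a\E[(p_a-q_a)h_a]=y\sum_a\E[p_a(h_a-h_a')].
\]
This is nonnegative by (G1), because $h_a$ is increasing in $B_a$. We have $h_a-h_a'\le X_a$. For $s\ge t$ we also have $h_a\le e^{1-yt\Pi}$. Uniformly in $s\in[t,1]$, Proposition~\ref{pr:key} gives
\[
0\le-G'(s)\le o(1)+\sup_{x>T}xe^{1-ytx}.
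\]

\noindent\textbf{Step 3: from $G(t)$ to the exponential.} Let $z_a=yx_a(t)$ and $z=\sum_az_a$. Since $(1-z_a)e^{z_a}\ge1-z_a^2$,
\[
0\le e^{-z}-\prod_a(1-z_a)\le e^{-z}\sum_az_a^2\le\max_az_a .
\]
This difference is at most $t+\delta$ if $\max_aq_a\le\delta$. It is at most $e^{-z}\le e^{-yT/2}$ if $\Lambda>T$. The remaining event has probability $o(1)$, by part 2 of Proposition~\ref{pr:fav}.
\end{proof}

\begin{theorem}\label{th:poisson}
For every $k\ge1$ and $\varepsilon>0$ there is $m_0$ with the following property. For each $m\ge m_0$ there is $n_0$ such that, for every admissible correspondence $F$ with $m$ alternatives and $n\ge n_0$ voters, some probability measure $\mu$ on $[0,\infty)$ satisfies
\[
\Big|\Pr(|F|=j)-\int e^{-\lambda}\frac{\lambda^j}{j!}\,d\mu(\lambda)\Big|\le\varepsilon\qquad(j=0,\dots,k).
\]
\end{theorem}

\begin{proof}
Suppose not. For infinitely many $m$ there are then counterexamples with arbitrarily large $n$. For each such $m$, Proposition~\ref{pr:limit} gives a limit rule for which every $\mu$ makes an error of at least $\varepsilon$ at some $j\le k$. Pass to a subsequence of values of $m$ along which $\Pr(M=j)$ converges to some $\nu_j$ for every $j$.

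Fix $t\in(0,1/2]$. Along a further subsequence, the law of $t\Pi+(1-t)\Lambda$ converges weakly on the compact space $[0,\infty]$ to some $\mu_t$. By Proposition~\ref{pr:gen}, with $e^{-\infty}=0$,
\[
\Big|\sum_j\nu_j(1-y)^j-\int e^{-y\lambda}d\mu_t(\lambda)\Big|\le t\qquad(0<y\le1).
\]
Let $\mu$ be a weak limit point of $\mu_t$ as $t\to0$. Then $\sum_j\nu_j(1-y)^j=\int e^{-y\lambda}d\mu$. Comparing the power series in $1-y$ gives $\nu_j=\int_{[0,\infty)}e^{-\lambda}\lambda^j/j!\,d\mu$ for all $j$. Moving the mass of $\mu$ at infinity to a large finite value changes the first $k+1$ of these integrals by less than $\varepsilon/2$. This contradicts the choice of the limit rules.
\end{proof}

\begin{theorem}\label{th:e}
Fix $k\ge1$.
\begin{enumerate}
\item As $m\to\infty$, both $\liminf_n\alpha_k(m,n)$ and $\limsup_n\alpha_k(m,n)$ converge to
\[
\max_{\lambda>0}\ \sum_{j=1}^ke^{-\lambda}\frac{\lambda^j}{j!}.
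\]
For single-valued SDRs this limit is $1/e$, and it is attained by restrictions of the Borda rule.
\item With $C$ ranging over the admissible SDRs on the unrestricted domain $L^N$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\ \max_C\ \Pr(|C|\le k)=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. The upper bound follows from Remark~\ref{rem:ext} and Theorem~\ref{th:poisson}. For the lower bound, fix $\lambda>0$. For $m>\lambda$, define $z_m$ by $\Phi(-z_m)=\lambda/m$, and let
\[
F(R)=\Big\{a:\ \sum_i|\low(a,R_i)|\ge\frac{n(m-1)}2+z_m\sqrt{\frac{nm(m+1)}{12}}\Big\}.
\]
This correspondence is admissible. As $n\to\infty$, the Borda scores, centered and scaled as in this formula, converge in law to $(\xi_a-\bar\xi)_{a\in A}$. Here the $\xi_a$ are independent standard normal variables and $\bar\xi$ is their mean.

As $m\to\infty$, we have $\Pr(|\bar\xi|>m^{-1/3})\to0$ and $m\,\Phi(-z_m\pm m^{-1/3})\to\lambda$. So the number of alternatives with $\xi_a-\bar\xi\ge z_m$ converges in law to a Poisson variable of mean $\lambda$. This gives the lower bound. For $k=1$ take $\lambda=1$. Whenever $|F(R)|=1$, the selected alternative is the unique Borda winner.

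2. Apply Theorem~\ref{th:poisson} to $C$. Since $C$ is never empty, $\int e^{-\lambda}d\mu\le\varepsilon$. A Poisson variable of mean $\lambda$ is at most $k$ with probability at most $2^ke^{-\lambda/2}$. By the Cauchy--Schwarz inequality, $\Pr(|C|\le k)\le2^k\sqrt\varepsilon+k\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\begin{remark}
On any domain, MM is necessary for Nash implementation. For $n\ge3$ it is also sufficient if the SDR selects every alternative that at least $n-1$ voters rank first \citep{Maskin}. The Condorcet rule has this property, and so do the Borda threshold rules above once $n$ is large. Theorems~\ref{th:three} and~\ref{th:e} therefore remain true with Nash implementability in place of MM.
\end{remark}

\section{Independence of the axioms}

Each of the three axioms is needed for the upper bounds in Theorems~\ref{th:three} and~\ref{th:e}.

\paragraph{Without anonymity.} A dictatorship is neutral, MM and single-valued at every profile.

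\paragraph{Without neutrality.} A rule that always selects the same alternative is anonymous, MM and single-valued at every profile.

\paragraph{Without MM.} The Borda rule is anonymous and neutral. For each $m$, it has a single winner with probability tending to one as $n\to\infty$.

\medskip
A large electorate is needed too. The set of alternatives that some voter ranks first defines an admissible SDR with at most $n$ winners, whatever $m$ is. Our proofs do not say how fast $n$ must grow with $m$. They also leave open the largest domain for each fixed $m\ge4$, and whether an admissible SDR on the unrestricted domain can select on average a substantially smaller share of the alternatives than the veto core does in large electorates.

\begin{thebibliography}{99}

\bibitem[Amor\'os(2009)]{Amoros}
Amor\'os, P. 2009. Unequivocal majority and Maskin-monotonicity. \emph{Social Choice and Welfare}, \textbf{33}, 521--532.

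\bibitem[Bochet \& Storcken(2008)]{BS}
Bochet, O., \& Storcken, T. 2008. \emph{Maximal domains for strategy-proof or Maskin monotonic choice rules}. Discussion Paper 09-01, University of Bern.

\bibitem[Borell(1975)]{Borell}
Borell, C. 1975. The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, \textbf{30}, 207--216.

\bibitem[Brandt et al.(2023)]{BLT}
Brandt, F., Lederer, P., \& Tausch, S. 2023. \emph{Strategyproof social decision schemes on super Condorcet domains}. arXiv:2302.12140.

\bibitem[Campbell \& Kelly(2003)]{CK}
Campbell, D.E., \& Kelly, J.S. 2003. A strategy-proofness characterization of majority rule. \emph{Economic Theory}, \textbf{22}, 557--568.

\bibitem[Chen(1975)]{Chen}
Chen, L.H.Y. 1975. Poisson approximation for dependent trials. \emph{Annals of Probability}, \textbf{3}, 534--545.

\bibitem[Dasgupta \& Maskin(2008)]{DM}
Dasgupta, P., \& Maskin, E. 2008. On the robustness of majority rule. \emph{Journal of the European Economic Association}, \textbf{6}, 949--973.

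\bibitem[Erdem \& Sanver(2005)]{ES}
Erdem, O., \& Sanver, M.R. 2005. Minimal monotonic extensions of scoring rules. \emph{Social Choice and Welfare}, \textbf{25}, 31--42.

\bibitem[Friedgut et al.(2011)]{FKKN}
Friedgut, E., Kalai, G., Keller, N., \& Nisan, N. 2011. A quantitative version of the Gibbard--Satterthwaite theorem for three alternatives. \emph{SIAM Journal on Computing}, \textbf{40}, 934--952.

\bibitem[Guilbaud(1952)]{Guilbaud}
Guilbaud, G.-Th. 1952. Les th\'eories de l'int\'er\^et g\'en\'eral et le probl\`eme logique de l'agr\'egation. \emph{\'Economie Appliqu\'ee}, \textbf{5}, 501--584.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, \textbf{19}, 293--325.

\bibitem[Horan et al.(2019)]{HOS}
Horan, S., Osborne, M.J., \& Sanver, M.R. 2019. Positively responsive collective choice rules and majority rule: a generalization of May's theorem to many alternatives. \emph{International Economic Review}, \textbf{60}, 1489--1504.

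\bibitem[Ianovski \& Kondratev(2020)]{IK}
Ianovski, E., \& Kondratev, A.Y. 2020. \emph{Computing the proportional veto core}. arXiv:2003.09153.

\bibitem[Isaksson \& Mossel(2012)]{IM}
Isaksson, M., \& Mossel, E. 2012. Maximally stable Gaussian partitions with discrete applications. \emph{Israel Journal of Mathematics}, \textbf{189}, 347--396.

\bibitem[Kalai(2002)]{Kalai}
Kalai, G. 2002. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. \emph{Advances in Applied Mathematics}, \textbf{29}, 412--426.

\bibitem[Maskin(1999)]{Maskin}
Maskin, E. 1999. Nash equilibrium and welfare optimality. \emph{Review of Economic Studies}, \textbf{66}, 23--38.

\bibitem[Mossel(2010)]{Mossel}
Mossel, E. 2010. Gaussian bounds for noise correlation of functions. \emph{Geometric and Functional Analysis}, \textbf{19}, 1713--1756.

\bibitem[Mossel et al.(2010)]{MOO}
Mossel, E., O'Donnell, R., \& Oleszkiewicz, K. 2010. Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, \textbf{171}, 295--341.

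\bibitem[Moulin(1981)]{Moulin}
Moulin, H. 1981. The proportional veto principle. \emph{Review of Economic Studies}, \textbf{48}, 407--416.

\bibitem[Muller \& Satterthwaite(1977)]{MS}
Muller, E., \& Satterthwaite, M.A. 1977. The equivalence of strong positive association and strategy-proofness. \emph{Journal of Economic Theory}, \textbf{14}, 412--418.

\bibitem[Nelson(1973)]{Nelson}
Nelson, E. 1973. The free Markoff field. \emph{Journal of Functional Analysis}, \textbf{12}, 211--227.

\bibitem[Newman(1980)]{Newman}
Newman, C.M. 1980. Normal fluctuations and the FKG inequalities. \emph{Communications in Mathematical Physics}, \textbf{74}, 119--128.

\bibitem[Pisier(1986)]{Pisier}
Pisier, G. 1986. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, Springer, 167--241.

\bibitem[Pitt(1982)]{Pitt}
Pitt, L.D. 1982. Positively correlated normal variables are associated. \emph{Annals of Probability}, \textbf{10}, 496--499.

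\bibitem[Puppe \& Tasn\'adi(2008)]{PT}
Puppe, C., \& Tasn\'adi, A. 2008. Nash implementable domains for the Borda count. \emph{Social Choice and Welfare}, \textbf{31}, 367--392.

\bibitem[Sen(1995)]{Sen}
Sen, Arunava. 1995. The implementation of social choice functions via social choice correspondences: a general formulation and a limit result. \emph{Social Choice and Welfare}, \textbf{12}, 277--292.

\bibitem[Yonta Mekuko et al.(2021)]{Source}
Yonta Mekuko, A., Moyouwou, I., N\'u\~nez, M., \& Andjiga, N.G. 2021. \emph{An axiomatic derivation of Condorcet-consistent social decision rules}. arXiv:2111.14417.

\end{thebibliography}

\end{document}
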